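\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\QIC}{QIC}
\DeclareMathOperator{\AND}{AND}
\DeclareMathOperator{\DISJ}{DISJ}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\init}{\mathrm{init}}

\title{The Price of Asymmetry in Entanglement-Assisted\\ Quantum Set Disjointness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao and Zhou recently proved that if the parties of a bounded-error quantum protocol for $n$-bit Set Disjointness send $a$ and $b$ qubits, then $(a+1)(b+1)=\Omega(n)$. Balanced protocols attain this product. We ask whether imbalance has a price, and we determine that price up to constant factors when prior entanglement is allowed. For $1\le a\le b\le n$, every protocol satisfies
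\[
 b=\Omega(n)\qquad\text{or}\qquad ab=\Omega\bigl(n(1+\log(b/a))\bigr),
\]
and a new protocol attains this tradeoff over its whole range. In particular, there is no asymptotic quantum speedup if either party sends $O(\log n)$ qubits.

We also prove a quantum counterpart of P\u{a}tra\c{s}cu's bound for lopsided disjointness. Suppose that Alice has at most $k$ elements, $0<\delta\le1$, and $(n/k)^\delta$ exceeds an absolute constant. Then Alice sends $\Omega(\delta\sqrt k\log(n/k))$ qubits, or Bob sends more than $\sqrt k\,(n/k)^{1-\delta}$.

Both lower bounds allow any number of messages. They follow from one inequality between the two directions of the quantum information cost of $\mathsf{AND}$.
\end{abstract}

\tableofcontents

\section{Introduction}

The quantum information cost (QIC) of Touchette~\cite{Tou15} charges each message of a protocol for the information that it moves. It splits into two parts, one for each sender. Each part lower-bounds the communication in its own direction and is additive over independent inputs. A quantum message is charged both for what its receiver learns and for what its sender forgets. Lauri\`ere and Touchette~\cite{LT17} showed that protocols which never forget have no speedup for Set Disjointness. A party who sends few qubits can forget very little, so one expects the speedup to depend on how the communication is divided.

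The total communication is well understood. Buhrman, Cleve and Wigderson~\cite{BCW98} solved $\DISJ_n$ with $O(\sqrt n\log n)$ qubits. Aaronson and Ambainis~\cite{AA05} removed the logarithm, matching the lower bound of Razborov~\cite{Raz03}. Lower bounds for $r$ messages were obtained through the two-bit $\mathsf{AND}$ function in~\cite{JRS03,BGKMT15}, and Yao and Zhou~\cite{YZ26} reached the optimal $\Omega(n/r)$ with their information potential.

Yao and Zhou also considered the numbers $q_A$ and $q_B$ of qubits sent by Alice and by Bob. Since a party who sends few qubits takes part in few rounds, they obtained $(q_A+1)(q_B+1)=\Omega(n)$. For $1\le h\le\sqrt n$, they gave a protocol with $q_A=O(h\log(n+2))$ and $q_B=O(\frac nh\log(h+1)+h\log^2(h+1))$. For $q_A=n^\alpha$ with fixed $0<\alpha<1/2$, the optimal product $q_Aq_B$ thus lies between $\Omega(n)$ and $O(n\log^2n)$. We know of no better bounds. The history of the balanced case might suggest that both logarithms can be removed, so that only the product of the two budgets matters.

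In this work, we show that in the entanglement-assisted model of~\cite{YZ26} exactly one logarithm remains. It is the logarithm of the imbalance $q_B/q_A$.

\subsection{Main result}

Logarithms are natural unless a base is shown. Protocols may use prior entanglement, and their message lengths are fixed in advance. None of our lower bounds restricts the number of messages.

Write $\QIC_A$ and $\QIC_B$ for the information cost of Alice's and Bob's messages. For $0<p\le\sigma\le1/4$, let $\mu_{\sigma,p}$ give mass $\sigma$ to the input $10$, mass $p$ to $11$, and equal masses to $00$ and $01$. Define
\[
 g(z)=\frac{1+\abs{\log z}}{\max\{1,z\}}\qquad(z>0).
\]

\begin{theorem}\label{thm:and}
Let $0<p\le\sigma\le1/4$ and $\sqrt{\sigma p}\le\beta\le1/1600$. Let $\Pi$ be a safe pure protocol in which Alice outputs $\AND$ with worst-case error at most $2/5$. If $\QIC_B(\Pi,\mu_{\sigma,p})\le\beta$, then
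\[
 \QIC_A(\Pi,\mu_{\sigma,p})=\Omega\Bigl(\sqrt{\sigma p}\;g\bigl(\beta\sqrt{\sigma/p}\bigr)\Bigr).
\]
\end{theorem}

Together with a new protocol, this determines the tradeoff for Set Disjointness.

\begin{theorem}\label{thm:main}
Let $1\le a\le b\le n$, and consider protocols for $\DISJ_n$ with worst-case error at most $1/3$.
\begin{enumerate}
\item If one party sends at most $a$ qubits and the other at most $b$, then $b=\Omega(n)$ or $ab=\Omega\bigl(n(1+\log(b/a))\bigr)$.
\item If $ab\ge n(1+\log(b/a))$, there is a protocol with prior entanglement that has $q_A=O(a)$ and $q_B=O(b)$, and uses $O(n/b)$ messages.
\end{enumerate}
\end{theorem}

The alternative $b=\Omega(n)$ is attained by sending an entire input. The number of messages in part~2 is also optimal, by the $\Omega(n/r)$ bound of~\cite{YZ26}. For $q_A=n^\alpha$ as above, the optimal product is $\Theta(n\log n)$, which improves each of the two earlier bounds by a factor of $\log n$. We do not know whether part~2 holds without prior entanglement.

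The lower bound also locates the point at which the quantum speedup begins.

\begin{corollary}\label{cor:threshold}
There are protocols for $\DISJ_n$ with worst-case error at most $1/3$, $q_A\le a(n)$ and $q_B=o(n)$ if and only if $a(n)=\omega(\log n)$.
\end{corollary}

The new direction is ``only if''. At $q_A=\Theta(\log n)$, the bound of~\cite{YZ26} gives only $q_B=\Omega(n/\log n)$.

Finally, let $\DISJ_{n,k}$ be Set Disjointness under the promise that Alice's set has at most $k$ elements. Bob's set is unrestricted.

\begin{theorem}\label{thm:lopsided}
Let $1\le k\le n$ and $\sqrt k\le b\le n/9600$, and put $z=b\sqrt k/n$. Consider protocols for $\DISJ_{n,k}$ with worst-case error at most $1/3$.
\begin{enumerate}
\item If $q_B\le b$, then $q_A=\Omega(\sqrt k\,g(z))$.
\item Fix $\delta>0$. Suppose either that $z\ge(n/k)^\delta$, or that $z\le k^{-\delta}$ and $b\ge\sqrt k\log n$. Then there is a protocol with prior entanglement that has $q_B=O(b)$ and $q_A=O_\delta(\sqrt k\,g(z))$.
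\end{enumerate}
\end{theorem}

P\u{a}tra\c{s}cu~\cite{Pat11} proved that in a randomized protocol, Alice sends $\delta k\log_2(n/k)$ bits or Bob sends $k(n/k)^{1-O(\delta)}$ bits. Part~1 gives a quantum statement of this form with $\sqrt k$ as the leading factor. Indeed, if $0<\delta\le1$ and $(n/k)^\delta\ge9600$, then
\[
 q_B\le\sqrt k\,(n/k)^{1-\delta}\quad\Longrightarrow\quad q_A=\Omega\bigl(\delta\sqrt k\log(n/k)\bigr).
\]
For comparison, \cite{Raz03} gives $q_A+q_B=\Omega(\sqrt k)$. The case $k=1$ is the known tradeoff for the index function~\cite{JRS02}. We do not claim that part~1 is tight outside the ranges of part~2.

\subsection{Technical Contribution}

Our lower bound follows the plan of~\cite{YZ26}. We track a potential that only Alice's messages can raise, place a small mass $p$ on the input $11$, and use Uhlmann's theorem to extract a gain of order $\sqrt p$ from a small matrix. Yao and Zhou truncate the resolvent integral for relative entropy, which makes their potential Lipschitz and avoids a logarithmic loss. We want to gain a logarithm. We therefore use a full conditional entropy and evaluate it near a pure state, where its slope diverges.

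Two choices make this work. First, we purify the inputs with the sign $(-1)^{xy}$. The rows $x=0$ and $x=1$ then contribute with opposite signs to the coherence of Bob's input. Correctness reduces the contribution of $x=1$, so the total coherence must \emph{increase} unless Bob also reveals his input when $x=0$.

Second, we evaluate the potential under a distribution different from the one under which the protocol is charged. Concavity permits any distribution that fits underneath the latter, and this replaces the message-by-message stability estimate of~\cite{YZ26}. For $\DISJ_n$, give the inputs $00,10,01,11$ weights of order $1,1,v,p$. If Bob's cost is $\beta$, the gain is, up to constants in each term,
\[
 \sqrt v\,\bigl(\sqrt p-\beta\sqrt v\bigr)\log(1/v).
\]
Taking $v\approx p/\beta^2$, $p\approx1/n$ and $\beta\approx b/n$ gives $a=\Omega\bigl(\frac nb\log\frac{b^2}n\bigr)$.

For the upper bound, we keep a feature of the protocol in~\cite{YZ26}: Alice retains everything Bob tells her except the intersection, which she returns coherently. We split the universe into $m$ blocks, and a shared entangled register selects a position in each block. Bob then sends one bit per block, and Alice names only a block. A quantum walk on an expander erases that name again. One iteration costs $O(m)$ qubits from Bob and $O(\log(m+1))$ from Alice, whatever the size of the blocks. Shared index registers appear in~\cite{CCHMPW20}, the walk is of Szegedy's type~\cite{Sze04}, and our analysis uses a catalyst vector in the manner of Belovs, Jeffery and Yolcu~\cite{BJY24}.

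\section{Preliminaries}

\subsection{Quantum information}

We write $S$ for von Neumann entropy, $I$ for mutual information, $D$ for relative entropy, and $F(\rho,\rho')=\norm{\sqrt\rho\sqrt{\rho'}}_1$ for fidelity. We use the chain rule, strong subadditivity, data processing, and the following standard facts~\cite{Wat18,MDSFT13}.
\begin{itemize}
\item Conditional entropy is concave in the state, and $I(R:C\mid B)\le2\log\dim C$.
\item For a pure state on $ABC$, we have $S(C\mid A)=-S(C\mid B)$.
\item Trace distance is at most $\sqrt{1-F^2}$, the function $\sqrt{1-F}$ is a metric, and $D\ge-2\log F$.
\item (Uhlmann) If $\ket\psi_{AB}$ and $\ket{\psi'}_{AB}$ purify $\rho_A$ and $\rho'_A$, then $F(\rho_A,\rho'_A)=\max_U\abs{\bra\psi U\ket{\psi'}}$, where $U$ ranges over unitaries on $B$.
\end{itemize}
We also need the following form of the average encoding inequality; see~\cite{JRS03}.

\begin{lemma}\label{lem:encoding}
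If a uniform bit $Y$ is encoded in $A$ by states $\rho_0,\rho_1$, then $1-F(\rho_0,\rho_1)\le2I(Y:A)$.
\end{lemma}

\begin{proof}
With $\bar\rho=(\rho_0+\rho_1)/2$,
\[
 I(Y:A)=\tfrac12\sum_yD(\rho_y\Vert\bar\rho)\ge\sum_y\bigl(1-F(\rho_y,\bar\rho)\bigr)\ge\tfrac12\bigl(1-F(\rho_0,\rho_1)\bigr).\qedhere
\]
\end{proof}

\subsection{Quantum communication protocols}

Alice holds an input register $X$ and a workspace $A$, and Bob holds $Y$ and $B$. All registers have finite dimension. In a \emph{pure} protocol, $AB$ starts in a pure state independent of the inputs. The parties apply local isometries and exchange registers of predetermined sizes, and one of them finally measures the output. The protocol is \emph{safe} if $X$ and $Y$ serve only as controls. Purifying the operations and copying the inputs makes any protocol safe and pure without changing $q_A$ or $q_B$.

For such a protocol, $\ket{\psi^{xy}}_{AB}$ denotes the final workspace state on input $(x,y)$, and $\rho_A^{xy}$ denotes Alice's part of it. A distribution $\mu$ is purified as
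\[
 \sum_{x,y}\sqrt{\mu(x,y)}\,\ket{x,y}_{XY}\ket{x,y}_{R_XR_Y},\qquad R=R_XR_Y.
\]
While a message $C$ is in transit, $A$ and $B$ denote the workspaces without $C$. The state on $R,XA,C,YB$ is then pure. Finally, $\DISJ_n(x,y)=1$ means that no $j\in[n]$ has $x_j=y_j=1$.

\subsection{Quantum information complexity}

\begin{definition}
For a safe pure protocol $\Pi$ run on the purification of $\mu$, set
\[
 \QIC_A(\Pi,\mu)=\frac12\sum_{C\text{ from Alice}}I(R:C\mid YB),\qquad
 \QIC_B(\Pi,\mu)=\frac12\sum_{C\text{ from Bob}}I(R:C\mid XA).
\]
\end{definition}

Their sum is the cost defined in~\cite{Tou15}. Both are unchanged by unitaries on $R$, and they satisfy $0\le\QIC_A\le q_A$ and $0\le\QIC_B\le q_B$. By purity, every message obeys
\begin{equation}\label{eq:duality}
 I(R:C\mid YB)=S(C\mid YB)+S(C\mid XA)=I(R:C\mid XA).
\end{equation}
The next two lemmas are directional versions of known properties~\cite{Tou15,BGKMT15,LT17}.

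\begin{lemma}\label{lem:basic}
Let $\Pi$ be safe and pure.
\begin{enumerate}
\item If $\mu,\nu$ are distributions, $\tau>0$, and $\tau\nu\le\mu$ pointwise, then $\QIC_A(\Pi,\mu)\ge\tau\QIC_A(\Pi,\nu)$.
\item The final state under $\mu$ satisfies $I(Y:A\mid X)\le2\QIC_B(\Pi,\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The state on $XACYB$ is linear in $\mu$, so the middle expression in~\eqref{eq:duality} is concave in $\mu$. It is also nonnegative. Writing $\mu=\tau\nu+(1-\tau)\nu'$ proves part~1.

For part~2, the quantity $I(Y:A\mid X)$ starts at zero and is unchanged by local steps. It does not increase when Alice sends a message. A message $C$ from Bob increases it by $I(Y:C\mid XA)$. Measuring $R_Y$ produces a copy of $Y$, so this increase is at most $I(R:C\mid XA)$.
\end{proof}

\begin{lemma}\label{lem:direct-sum}
Let $\Pi$ be a safe pure protocol with $n$-bit inputs, and let $\mu$ be a distribution on $\{0,1\}^2$. There are safe pure protocols $\Pi_1,\dots,\Pi_n$ with one-bit inputs such that $\Pi_i$ runs $\Pi$ with its input in coordinate $i$ and independent samples of $\mu$ elsewhere, and
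\[
 \sum_i\QIC_A(\Pi_i,\mu)\le q_A(\Pi),\qquad\sum_i\QIC_B(\Pi_i,\mu)\le q_B(\Pi).
\]
\end{lemma}

\begin{proof}
In $\Pi_i$, the prior entanglement includes a purified sample $X_jY_jR_j$ for each $j\ne i$. Bob holds $R_j$ for $j<i$, and Alice holds $R_j$ for $j>i$. Under $\mu$, the global state is that of $\Pi$ under $\mu^{\otimes n}$. A message from Alice costs $\frac12I(R_i:C\mid YBR_{<i})$, and a message from Bob costs $\frac12I(R_i:C\mid XAR_{>i})$. By the chain rule, each of these sums over $i$ to the cost of the same message in $\Pi$.
\end{proof}

\section{A Signed Potential}

Fix a safe pure protocol $\Pi$ with one-bit inputs and a distribution $\nu=(\nu_{xy})$ with full support. We run $\Pi$ on the signed purification
\[
 \sum_{x,y}(-1)^{xy}\sqrt{\nu_{xy}}\,\ket{x,y}_{XY}\ket{x,y}_{R_XR_Y}.
\]
The sign is a unitary on $R$, so it does not affect the information costs.

\subsection{The potential and QIC}

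\begin{definition}
When no message is in transit, the \emph{signed potential} is
\[
 \Phi=S(R_Y\mid R_XXA)=-S(R_Y\mid YB).
\]
\end{definition}

The following bound is an instance of the Information Flow Lemma of~\cite{LT17}.

\begin{lemma}\label{lem:growth}
$\Phi_{\mathrm{final}}-\Phi_{\mathrm{initial}}\le2\QIC_A(\Pi,\nu)$.
\end{lemma}

\begin{proof}
Local isometries preserve $\Phi$. A message from Bob enlarges the conditioning system in $S(R_Y\mid R_XXA)$, so it cannot increase $\Phi$. A message $C$ from Alice increases $\Phi$ by
\[
 I(R_Y:C\mid R_XXA)\le I(R:C\mid XA)=I(R:C\mid YB),
\]
by the chain rule and~\eqref{eq:duality}.
\end{proof}

\subsection{Lower bound of the potential change}

Put $F_x=F(\rho_A^{x0},\rho_A^{x1})$. The next theorem bounds Alice's cost in terms of these two final fidelities.

\begin{theorem}\label{thm:potential}
Let $s=\sqrt{\nu_{00}\nu_{01}}$, $t=\sqrt{\nu_{10}\nu_{11}}$ and $d=\sqrt{\nu_{00}\nu_{11}}+\sqrt{\nu_{01}\nu_{10}}$. If $sF_0-tF_1\ge s-t>0$, then
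\[
 \QIC_A(\Pi,\nu)\ge\bigl[(sF_0-tF_1)^2-(s-t)^2\bigr]\log\frac1d.
\]
\end{theorem}

\begin{proof}
Write $c_0=s-t$ and $c_1=sF_0-tF_1$, and define
\[
 M(c)=\begin{pmatrix}\nu_{00}+\nu_{10}&\bar c\\ c&\nu_{01}+\nu_{11}\end{pmatrix}.
\]
When $M(c)$ is a state, its entropy depends only on $\abs c$, and we denote it by $E(\abs c)$. The registers $R_YY$ are always supported on the span of $\ket{00}$ and $\ket{11}$. Initially their state in this basis is $M(c_0)$, and $B$ is independent of them. Hence
\[
 \Phi_{\mathrm{initial}}=S(Y)-E(c_0).
\]

By Uhlmann's theorem, choose a unitary $U$ on $B$ with $\bra{\psi^{00}}U\ket{\psi^{01}}=F_0$. In the final state, apply $U$ controlled on $Y=1$, and discard $B$. This cannot increase $-S(R_Y\mid YB)$. It leaves $R_YY$ in the state $M(c)$ with
\[
 c=s\bra{\psi^{00}}U\ket{\psi^{01}}-t\bra{\psi^{10}}U\ket{\psi^{11}}.
\]
Thus $\Phi_{\mathrm{final}}\ge S(Y)-E(\abs c)$. Uhlmann's theorem also gives $\abs{\bra{\psi^{10}}U\ket{\psi^{11}}}\le F_1$, so $\abs c\ge c_1$.

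We now estimate the slope of $E$. For real $c>0$ with $\det M(c)>0$, write the eigenvalues of $M(c)$ as $(1\pm\lambda)/2$, where $0<\lambda<1$. Then $\lambda^2=1-4\det M(c)$, so $\lambda$ has derivative $4c/\lambda$. With $L=\log\frac{1+\lambda}{1-\lambda}$, this gives $-E'(c)=2cL/\lambda$. In particular, $E$ is decreasing. Since $L\ge2\lambda$ and $\log\frac2{1+\lambda}\le1-\lambda$,
\[
 \frac L\lambda\ge L+2(1-\lambda)\ge L+2\log\frac2{1+\lambda}=\log\frac1{\det M(c)}.
\]
For $c\ge c_0$,
\[
 \det M(c)\le\det M(c_0)=\nu_{00}\nu_{11}+\nu_{01}\nu_{10}+2st=d^2.
\]
Integrating from $c_0$ to $c_1$ yields
\[
 \Phi_{\mathrm{final}}-\Phi_{\mathrm{initial}}\ge E(c_0)-E(c_1)\ge(c_1^2-c_0^2)\log\frac1{d^2}.
\]
Lemma~\ref{lem:growth} completes the proof.
\end{proof}

\section{Application of the Signed Potential to AND}

We will use that $g$ is insensitive to constant factors. For $K\ge1$, the inequality $1+\abs{\log z}\le(1+\log K)(1+\abs{\log Kz})$ gives
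\begin{equation}\label{eq:g}
 g(Kz)\ge\frac{g(z)}{K(1+\log K)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:and}]
Write $\mu=\mu_{\sigma,p}$. Alice's output distinguishes the inputs $10$ and $11$, so $\rho_A^{10}$ and $\rho_A^{11}$ have trace distance at least $1/5$. Therefore
\[
 F_1\le\sqrt{24/25}\le1-\tfrac1{50}.
\]
Under $\mu$, the event $X=0$ has probability at least $1/2$, and $Y$ is uniform given this event. Lemma~\ref{lem:basic} gives $I(Y:A\mid X=0)\le4\beta$. Lemma~\ref{lem:encoding} then gives $F_0\ge1-8\beta$.

Set
\[
 t=\sqrt{\sigma p},\qquad s=\frac t{800\beta},\qquad z=\frac\sigma s=800\beta\sqrt{\sigma/p}.
\]
The assumptions on $\beta$ imply $2t\le s\le1/800$. Moreover,
\[
 (sF_0-tF_1)-(s-t)\ge\frac t{50}-8\beta s=\frac t{100}.
\]
Since $2(s-t)\ge s$, it follows that $(sF_0-tF_1)^2-(s-t)^2\ge st/100$.

Choose the weights
\[
 w_{00}=\max\{\sigma,s\},\qquad w_{01}=s^2/w_{00},\qquad w_{10}=\sigma,\qquad w_{11}=p.
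\]
They satisfy $\sqrt{w_{00}w_{01}}=s$ and $\sqrt{w_{10}w_{11}}=t$. Also $w\le\mu$ pointwise, because $w_{01}\le w_{00}\le1/4\le\mu(00)=\mu(01)$. Let $\tau=\sum_{x,y}w_{xy}$ and $d=\sqrt{w_{00}w_{11}}+\sqrt{w_{01}w_{10}}$. The distribution $\nu=w/\tau$ has parameters $s/\tau$, $t/\tau$ and $d/\tau$ in Theorem~\ref{thm:potential}. Combining that theorem with Lemma~\ref{lem:basic}, we obtain
\[
 \QIC_A(\Pi,\mu)\ge\tau\QIC_A(\Pi,\nu)\ge\frac{st}{100\,\tau}\log\frac\tau d.
\]
There are two cases.
\begin{itemize}
\item If $z\ge1$, then $2\sigma\le\tau\le4\sigma$ and $d=t+s\le2s$. Hence $s/\tau\ge1/(4z)$ and $\tau/d\ge z$.
\item If $z<1$, then $2s\le\tau\le4s$ and $d\le2\sqrt{s\sigma}$. Hence $s/\tau\ge1/4$ and $\tau/d\ge z^{-1/2}$.
\end{itemize}
In both cases $\tau/d\ge2$ by the AM--GM inequality, so
\[
 \log(\tau/d)\ge\max\{\log2,\tfrac12\abs{\log z}\}\ge\tfrac14(1+\abs{\log z}).
\]
Thus $\QIC_A(\Pi,\mu)\ge t\,g(z)/1600$. Applying~\eqref{eq:g} with $K=800$ finishes the proof.
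\end{proof}

\section{Lower Bounds for Set Disjointness}

\subsection{Lopsided Set Disjointness}

\begin{proof}[Proof of Theorem~\ref{thm:lopsided}, part 1]
If Bob produces the output, let him send it to Alice. He then sends at most $b+1\le2b$ qubits. Make the protocol safe and pure, and apply Lemma~\ref{lem:direct-sum} to $\mu=\mu_{\sigma,p}$ with
\[
 \sigma=\frac k{40n},\qquad p=\frac1{40n}.
\]
By Markov's inequality, some index $i$ satisfies both
\[
 \QIC_A(\Pi_i,\mu)\le\frac{3q_A}n\qquad\text{and}\qquad\QIC_B(\Pi_i,\mu)\le\beta:=\frac{6b}n.
\]

The coordinates other than $i$ contain an intersection with probability at most $np=1/40$. They contain $k$ or more elements of Alice's set with probability at most $n(\sigma+p)/k\le1/20$. If neither event occurs, the full input satisfies the promise, and the sets intersect exactly when $x_i=y_i=1$. After negating its output, $\Pi_i$ therefore computes $\AND$ on every input with probability at least $\frac{37}{40}\cdot\frac23>\frac35$.

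The range of $b$ ensures that $\sqrt{\sigma p}\le\beta\le1/1600$. Theorem~\ref{thm:and} gives
\[
 \frac{3q_A}n=\Omega\Bigl(\frac{\sqrt k}n\,g\bigl(6b\sqrt k/n\bigr)\Bigr),
\]
and~\eqref{eq:g} removes the factor $6$.
\end{proof}

\subsection{The asymmetric tradeoff}

Taking $k=n$ gives an absolute constant $0<c\le1$ such that, for $\sqrt n\le b\le n/9600$, every protocol for $\DISJ_n$ with error at most $1/3$ satisfies
\begin{equation}\label{eq:dense}
 q_B\le b\quad\Longrightarrow\quad q_A\ge c\,\frac nb\Bigl(1+\log\frac b{\sqrt n}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
By symmetry, assume that $q_A\le a$ and $q_B\le b$. Let $b'=\max\{b,\sqrt n\}$. If $b'>n/9600$, then either $b>n/9600$ or $n$ is bounded by a constant. In both cases $b=\Omega(n)$.

Otherwise,~\eqref{eq:dense} gives $ab'\ge cn(1+\log(b'/\sqrt n))$. In particular $b/a\le b'^2/(cn)$, so
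\[
 1+\log(b/a)=O\bigl(1+\log(b'/\sqrt n)\bigr).
\]
It remains to note that $b\ge cb'$. This is clear if $b'=b$, and otherwise $b\ge a\ge c\sqrt n=cb'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $q_B=o(n)$, apply~\eqref{eq:dense} with $b=\max\{q_B,n^{3/4}\}$. This gives $q_A=\Omega((n/b)\log n)=\omega(\log n)$. Conversely, if $a(n)=\omega(\log n)$, use the protocol of~\cite{YZ26}, or Theorem~\ref{thm:protocol} below, with $h$ tending to infinity sufficiently slowly.
\end{proof}

\section{An optimal asymmetric protocol for Set Disjointness}

\begin{theorem}\label{thm:protocol}
For all integers $h,m\ge1$ and $n\le mh^2$, there is a protocol with prior entanglement that computes $\DISJ_n$ with worst-case error at most $1/3$, uses $O(h)$ messages, and has
\[
 q_A=O(h\log(m+1)),\qquad q_B=O(hm).
\]
\end{theorem}

We derive the theorem from the following lemma.

\begin{lemma}\label{lem:unique}
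For $h\ge2$ and a universe of size $mh^2$, there is a test with the costs stated in Theorem~\ref{thm:protocol} that never reports an intersection on disjoint sets. If there is exactly one intersection, it reports one with probability at least $1/8$.
\end{lemma}

\subsection{The test}

Let $\ell=\lceil\log_2(m+1)\rceil$, and let $J$ consist of $m$ nonzero vectors of $\mathbb F_2^\ell$. Identify the universe with $J\times V$, where $V=\mathbb Z_h^2$. Put $\theta=1/h$ and $\ket u=\theta\sum_{v\in V}\ket v$.

We use the Margulis--Gabber--Galil expander~\cite[Theorem~8.2]{HLW06}. It consists of eight permutations $\pi_c$ of $V$, paired so that $\pi_{\bar c}=\pi_c^{-1}$. Their average $G=\frac18\sum_c\pi_c$ is symmetric, and its eigenvalues on $u^\perp$ are at most $5\sqrt2/8<0.9$.

A \emph{shared register} in the state $\sum_v\alpha_v\ket v$ is a pair of registers, one held by each party, in the state $\sum_v\alpha_v\ket v\ket v$. The prior entanglement supplies shared registers in the state $\ket u$. The parties can permute the basis states of shared registers by acting in the same way on their own copies. They can control such a permutation on data of which both hold a copy. All copies below are coherent copies in the computational basis, and nothing is measured before the end.

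The parties keep a shared register $W_j$ with basis $V$ for each $j\in J$. Alice also keeps an eight-dimensional coin $K$, a pointer $P$ with basis $\mathbb F_2^\ell$, and a control qubit $Z$. Let $\ket+$ be the uniform superposition on $K$, and let $\Lambda=\ket+\bra+_K$. The registers $KPW$ start in
\[
 \ket\init=\ket+\ket0\ket u^{\otimes m}.
\]
An iteration consists of a walk step followed by a sampling step.

\paragraph{Walk step.}
Alice applies the Hadamard transform to $P$. She sends Bob copies of the values $c$ of $K$ and $\zeta$ of $P$. The parties apply $\pi_c$ to every $W_j$ with $\zeta\cdot j=1$. Bob returns the copies, and Alice erases them. She applies the Hadamard transform to $P$ again and replaces $c$ by $\bar c$. Call the unitary implemented so far $\mathsf S$. Since $\pi_{\bar c}=\pi_c^{-1}$, we have $\mathsf S^2=I$. Finally, Alice applies $2\Lambda-I$. The whole step is $\mathsf W=(2\Lambda-I)\mathsf S$, and it fixes $\ket\init$.

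\paragraph{Sampling step.}
\begin{enumerate}
\item Alice coherently computes a bit $e$, which equals $1$ exactly when $Z=1$ and the coin is in the state $\ket+$. If $e=1$, she swaps $P$ with a fresh register $P'$ in the state $\ket0$. She sends Bob a copy of $e$.
\item The parties take fresh shared registers $D_j$, $j\in J$, each in the state $\ket u$. If $e=1$, they swap $W_j$ with $D_j$ for all $j$.
\item Bob computes the $m$ bits $L_j=y(j,D_j)$ into fresh qubits and sends them to Alice.
\item If $e=1$, then $P$ is now zero. In that case Alice adds to $P$ the first $j$ with $L_j=x(j,D_j)=1$, if there is one. Let $j^*$ be the value of $P$ if $e=1$, and $0$ otherwise. If $j^*\ne0$, she flips $L_{j^*}$, which resets it to $0$. She sends Bob a copy of $j^*$.
\item If $j^*\ne0$, the parties swap $W_{j^*}$ and $D_{j^*}$ back. Bob then sends a qubit that holds $y(j^*,D_{j^*})$ if $j^*\ne0$, and $0$ otherwise. If $j^*\ne0$, Alice swaps this qubit with $L_{j^*}$. In either case it ends in the state $\ket0$.
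\item Bob returns his copies of $e$ and $j^*$. Alice erases them and uncomputes $e$.
\end{enumerate}
The registers $P'$, $D$ and $L$ are never used again. We call them the \emph{record} of the iteration.

\paragraph{Output.}
The parties choose $\tau$ uniformly from $\{0,\dots,48h-1\}$ using shared randomness, which they obtain from the prior entanglement. Alice prepares $Z$ in the state $(\ket0+\ket1)/\sqrt2$, and they perform $\tau$ iterations. Dummy messages pad the protocol to a fixed length. Alice measures $Z$ in the Hadamard basis and reports an intersection on the outcome $(\ket0-\ket1)/\sqrt2$.

An iteration takes $O(1)$ messages, with $O(\ell)$ qubits from Alice and $m+O(\ell)$ from Bob. The test therefore has the claimed costs.

\subsection{Analysis of the test}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
When $e=0$, the sampling step leaves $KPW$ unchanged and produces the record
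\[
 \ket\Gamma=\ket0_{P'}\otimes\bigotimes_{j\in J}\Bigl(\theta\sum_{v\in V}\ket v_{D_j}\ket{y(j,v)}_{L_j}\Bigr).
\]
The branch $Z=0$ thus ends in $\ket\init\ket\Gamma^{\otimes\tau}$. Let $\mathsf Q$ be the operator on $KPW$ obtained by applying the sampling step with $Z=1$ and then applying $\bra\Gamma$ to its record. Both $\mathsf Q$ and $\mathsf T=\mathsf Q\mathsf W$ have norm at most one. The two branches have inner product $\bra\init\mathsf T^\tau\ket\init$, so
\begin{equation}\label{eq:report}
 \Pr[\text{report}]=\tfrac12\Bigl(1-\operatorname{Re}\,\mathbb E_\tau\bra\init\mathsf T^\tau\ket\init\Bigr).
\end{equation}
On disjoint sets $j^*$ is always $0$, and $\mathsf Q\ket\init=\ket\init$. The probability in~\eqref{eq:report} is then zero.

Now let $(j_0,v_0)$ be the only intersection. For a pointer value $i$ and a vector $f\in\mathbb C^V$, write $\ket{i,f}$ for the vector with coin $\ket+$, pointer $\ket i$, register $W_{j_0}$ in $f$, and every other $W_j$ in $\ket u$. Thus $\ket\init=\ket{0,u}$.

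\emph{The sampling step.} The operator $\mathsf Q$ commutes with $\Lambda$ and is the identity on $\ker\Lambda$. It annihilates states with coin $\ket+$ and a nonzero pointer, since their record has $P'\ne0$. On coin $\ket+$, pointer $0$ and a basis state $\ket{\mathbf v}=\bigotimes_j\ket{v_j}$ of $W$, the six steps give
\[
 \mathsf Q\ket+\ket0\ket{\mathbf v}=
 \begin{cases}
 \theta^m\ket\init,&v_{j_0}\ne v_0,\\
 \theta^{m-1}\ket{j_0,v_0},&v_{j_0}=v_0.
 \end{cases}
\]
Indeed, each block whose old value $v_j$ stays in the record contributes a factor $\theta$. In the second case, block $j_0$ of the record holds a fresh register together with its bit of $y$, and contributes $1$. Taking adjoints,
\begin{equation}\label{eq:Q}
 \mathsf Q^\dagger\ket{j_0,f}=\langle v_0\vert f\rangle\,\ket{0,v_0}.
\end{equation}

\emph{The walk step.} Let $\varphi=\ket{v_0}-\theta\ket u$. Then $\varphi\perp u$ and $\norm\varphi^2=\langle v_0\vert\varphi\rangle=1-\theta^2$. Define
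\[
 \eta_\pm(f)=\tfrac12\bigl(\ket{0,f}\pm\ket{j_0,f}\bigr).
\]
The Hadamard transform of $\ket0+\ket{j_0}$ is supported on $\zeta\cdot j_0=0$, and that of $\ket0-\ket{j_0}$ on $\zeta\cdot j_0=1$. Every $\pi_c$ fixes $\ket u$. Therefore
\[
 \mathsf S\,\eta_+(f)=\eta_+(f),\qquad\Lambda\mathsf S\,\eta_-(f)=\eta_-(Gf).
\]
Let $f\in u^\perp$ solve $(I-G)f=\varphi$, so that $\norm f\le10$. Put $\xi=(I-\Lambda)\mathsf S\,\eta_-(f)$. Then $\xi\in\ker\Lambda$, $\norm\xi^2\le50$, and
\[
 (I-\mathsf S)\,\eta_-(f)=\eta_-(\varphi)-\xi.
\]
Since $\mathsf S^2=I$, the operator $\mathsf S$ negates this vector. Using $\ket{0,v_0}=\theta\ket\init+\eta_+(\varphi)+\eta_-(\varphi)$ and $\mathsf W^\dagger=\mathsf S(2\Lambda-I)$, we get
\begin{equation}\label{eq:W}
\begin{aligned}
 \mathsf W^\dagger\bigl(\ket{0,v_0}+\xi\bigr)
 &=\mathsf S\bigl(\theta\ket\init+\eta_+(\varphi)+\eta_-(\varphi)-\xi\bigr)\\
 &=\theta\ket\init+\eta_+(\varphi)-\eta_-(\varphi)+\xi\\
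 &=\theta\ket\init+\ket{j_0,\varphi}+\xi.
\end{aligned}
\end{equation}

\emph{Progress.} Define $\ket w=(1-\theta^2)^{-1}\ket{j_0,\varphi}+\xi$. It is orthogonal to $\ket\init$, and $\norm w\le8$ because $\theta\le1/2$. Equations~\eqref{eq:Q} and~\eqref{eq:W} give
\[
 \mathsf T^\dagger\ket w=\ket w+\theta\ket\init-\frac{\theta^2}{1-\theta^2}\ket{j_0,\varphi}.
\]
The last term has norm $\theta^2/\sqrt{1-\theta^2}$. Take the inner product with $\mathsf T^\tau\ket\init$ and sum over $0\le\tau<48h$. The terms involving $w$ telescope to $\bra w\mathsf T^{48h}\ket\init$, which has modulus at most $8$. Dividing by $48h\theta=48$, we obtain
\[
 \bigl|\mathbb E_\tau\bra\init\mathsf T^\tau\ket\init\bigr|\le\frac8{48}+\frac\theta{\sqrt{1-\theta^2}}\le\frac16+\frac1{\sqrt3}<\frac34.
\]
By~\eqref{eq:report}, the test reports an intersection with probability at least $1/8$.
\end{proof}

\subsection{Removing the promise}

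\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
We subsample, as in~\cite{YZ26}. For $0\le i\le\lceil2\log_2h\rceil$, the parties use shared randomness to draw a list of $n_i=\lceil n/2^i\rceil$ independent uniform coordinates. They run the test on this list, padded with zeros, with parameters $m$ and $h_i=\max\{2,\lceil h2^{-i/2}\rceil\}$. This is possible because $n_i\le mh_i^2$. In addition, Bob sends his bits on $m$ independent uniform coordinates, and Alice checks them directly. Since $\sum_ih_i=O(h)$, the costs are as claimed. No part of this procedure reports an intersection on disjoint sets.

Suppose that there are $t\ge1$ intersections. If $t\le\min\{h^2,n/2\}$, choose $i$ with $2^{i-1}<t\le2^i$. Exactly one entry of list $i$ is an intersection with probability
\[
 n_i\frac tn\Bigl(1-\frac tn\Bigr)^{n_i-1}\ge\frac12\Bigl(1-\frac tn\Bigr)^{n/t}\ge\frac18.
\]
Otherwise $t/n\ge\min\{1/m,1/2\}$, and the direct check succeeds with probability at least $1/2$. In both cases an intersection is reported with probability at least $1/64$. Repeating the procedure $128$ times makes the error less than $1/3$.
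\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
For any $\sqrt n\le b\le n$, take $h=\lceil n/b\rceil$ and $m=\lceil b^2/n\rceil$ in Theorem~\ref{thm:protocol}. This gives $O(n/b)$ messages and
\begin{equation}\label{eq:upper}
 q_A=O\Bigl(\frac nb\log\frac{3b^2}n\Bigr),\qquad q_B=O(b).
\end{equation}
The hypothesis $ab/n\ge1+\log(b/a)$ implies $b\ge\sqrt n$. It also implies
\[
 \log(3b^2/n)=\log3+\log(ab/n)+\log(b/a)=O(ab/n),
\]
so $q_A=O(a)$.
\end{proof}

\section{An asymmetric protocol for small sets}

The simulation in~\cite{BCW98} costs each party $O(\log n)$ qubits per query. The next lemma lowers Alice's share at Bob's expense. Its proof hides a missing copy of a state in a reservoir whose size is in superposition. This device comes from coherent state exchange and catalytic coherence~\cite{LTW13,Abe14}.

\begin{lemma}\label{lem:queries}
Suppose that Alice has a quantum algorithm making $T\ge1$ queries to Bob's string $y\in\{0,1\}^n$. For every integer $2\le N\le n$, she can sample its output within total variation distance $1/100$, without prior entanglement, using
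\[
 q_A=O(T\log N),\qquad q_B=O\Bigl(T\,\frac nN\log N\Bigr).
\]
\end{lemma}

\begin{proof}
Let $m=\lceil(n+1)/N\rceil$. Pad $y$ with zeros and index it by $[m]\times\mathbb Z_N$. Since a padded position is available, we may assume that every query is the phase map $\ket{j,v}\mapsto(-1)^{y(j,v)}\ket{j,v}$. Define
\[
 \ket{\phi_j}=\frac1{\sqrt N}\sum_v(-1)^{y(j,v)}\ket v.
\]
Let $M=500T$ and $\alpha_l=\sqrt{2/M}\sin(\pi l/M)$. At the start, Bob sends for each $j$ the normalized reservoir state
\[
 \sum_{l=0}^M\alpha_l\ket l\,\ket{\phi_j}^{\otimes l}\ket0^{\otimes(M-l)}.
\]
This takes $O(mT\log N)$ qubits in total.

For each query, Bob creates $m$ shared registers, each in the uniform superposition over $\mathbb Z_N$, by sending Alice her halves. Denote their values by $f_1,\dots,f_m$. On query index $(j,v)$, Alice computes $s=v-f_j$ into a fresh register and sends it. Bob applies the phase $\prod_i(-1)^{y(i,f_i+s)}$, and sends back $s$ together with all his halves.

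Alice erases the duplicates and adds $s$ to every $f_i$. Register $j$ now holds $v$, and she resets it to $0$. For fixed $(j,v)$, the map $(f_i)_i\mapsto(s,(f_i+s)_{i\ne j})$ is a bijection. The resulting state is therefore
\[
 (-1)^{y(j,v)}\ket{j,v}\otimes\frac1{\sqrt N}\sum_s\ket s\otimes\ket0_j\otimes\bigotimes_{i\ne j}\ket{\phi_i}.
\]
Finally, controlled on $j$ and on the counter $l$ of reservoir $j$, Alice swaps slot $l$ of that reservoir with register $j$. She then decrements the counter cyclically. Since $\alpha_0=0$, the $m$ registers end in $\bigotimes_i\ket{\phi_i}$, which does not depend on $(j,v)$.

The only other effect is to shift the amplitudes of reservoir $j$ by one place. This changes the reservoir by a vector of norm
\[
 \Bigl(\sum_{l=0}^{M-1}(\alpha_{l+1}-\alpha_l)^2\Bigr)^{1/2}\le\frac{\sqrt2\,\pi}M.
\]
Different values of $j$ are orthogonal. Hence, on any state of the algorithm with intact reservoirs, the step is within $\sqrt2\pi/M$ of an exact query that keeps the reservoirs intact. By a hybrid argument, the final error is at most $\sqrt2\pi T/M<1/100$. Each query costs $O(\log N)$ qubits from Alice and $O(m\log N)$ from Bob.
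\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lopsided}, part 2]
Suppose first that $z\ge(n/k)^\delta$. Then $z\ge1$, $b\ge\sqrt n$, and $b^2/n=z^2n/k\le z^{2+1/\delta}$. Since $n/b=\sqrt k/z$, equation~\eqref{eq:upper} gives $q_A=O_\delta(\sqrt k\,g(z))$ and $q_B=O(b)$.

Suppose next that $z\le k^{-\delta}$ and $b\ge\sqrt k\log n$. Alice can search her set for an element of Bob's with $T=O(\sqrt k)$ queries and error at most $1/4$~\cite{BBHT98}. Apply Lemma~\ref{lem:queries} with $N=\min\{n,\lceil(k/z)^2\rceil\}$, noting that $k/z=n\sqrt k/b\ge9600$. If $N=n$, then $q_B=O(\sqrt k\log n)=O(b)$. Otherwise $(\log N)/N\le N^{-1/2}\le z/k$, and again $q_B=O(nz/\sqrt k)=O(b)$. Finally, $k/z\le z^{-1-1/\delta}$, so $q_A=O(\sqrt k\log(k/z))=O_\delta(\sqrt k\,g(z))$.
\end{proof}

\begin{thebibliography}{CCHMPW20}

\bibitem[AA05]{AA05} S.~Aaronson and A.~Ambainis. Quantum search of spatial regions. \emph{Theory of Computing} 1, 2005.

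\bibitem[\AA be14]{Abe14} J.~\AA berg. Catalytic coherence. \emph{Physical Review Letters} 113, 2014.

\bibitem[BBHT98]{BBHT98} M.~Boyer, G.~Brassard, P.~H{\o}yer, and A.~Tapp. Tight bounds on quantum searching. \emph{Fortschritte der Physik} 46, 1998.

\bibitem[BCW98]{BCW98} H.~Buhrman, R.~Cleve, and A.~Wigderson. Quantum vs.\ classical communication and computation. \emph{STOC}, 1998.

\bibitem[BGKMT15]{BGKMT15} M.~Braverman, A.~Garg, Y.~K.~Ko, J.~Mao, and D.~Touchette. Near-optimal bounds on bounded-round quantum communication complexity of disjointness. \emph{FOCS}, 2015. arXiv:1505.03110.

\bibitem[BJY24]{BJY24} A.~Belovs, S.~Jeffery, and D.~Yolcu. Taming quantum time complexity. \emph{Quantum} 8, 2024.

\bibitem[CCHMPW20]{CCHMPW20} S.~Chakraborty, A.~Chattopadhyay, P.~H{\o}yer, N.~S.~Mande, M.~Paraashar, and R.~de~Wolf. The role of symmetry in quantum query-to-communication simulation. arXiv:2012.05233.

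\bibitem[HLW06]{HLW06} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bulletin of the AMS} 43, 2006.

\bibitem[JRS02]{JRS02} R.~Jain, J.~Radhakrishnan, and P.~Sen. Privacy and interaction in quantum communication complexity and a theorem about the relative entropy of quantum states. \emph{FOCS}, 2002.

\bibitem[JRS03]{JRS03} R.~Jain, J.~Radhakrishnan, and P.~Sen. A lower bound for bounded round quantum communication complexity of set disjointness. \emph{FOCS}, 2003. arXiv:quant-ph/0303138.

\bibitem[LT17]{LT17} M.~Lauri\`ere and D.~Touchette. The flow of information in interactive quantum protocols: the cost of forgetting. \emph{ITCS}, 2017. arXiv:1701.02062.

\bibitem[LTW13]{LTW13} D.~Leung, B.~Toner, and J.~Watrous. Coherent state exchange in multi-prover quantum interactive proof systems. \emph{Chicago Journal of Theoretical Computer Science}, 2013.

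\bibitem[MDSFT13]{MDSFT13} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel. On quantum R\'enyi entropies: a new generalization and some properties. \emph{Journal of Mathematical Physics} 54, 2013.

\bibitem[Pat11]{Pat11} M.~P\u{a}tra\c{s}cu. Unifying the landscape of cell-probe lower bounds. \emph{SIAM Journal on Computing} 40, 2011. arXiv:1010.3783.

\bibitem[Raz03]{Raz03} A.~A.~Razborov. Quantum communication complexity of symmetric predicates. \emph{Izvestiya: Mathematics} 67, 2003.

\bibitem[Sze04]{Sze04} M.~Szegedy. Quantum speed-up of Markov chain based algorithms. \emph{FOCS}, 2004.

\bibitem[Tou15]{Tou15} D.~Touchette. Quantum information complexity. \emph{STOC}, 2015.

\bibitem[Wat18]{Wat18} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\bibitem[YZ26]{YZ26} P.~Yao and Y.~Zhou. Information potential: a variational approach to quantum information complexity. arXiv:2609.39328, 2026.

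\end{thebibliography}

\end{document}
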